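# Attainable error rates of kernel multimodal regression with a circular predictor

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel multimodal regression estimator for a circular covariate and a real-valued response has been credited with a mean integrated squared Hausdorff error of order $n^{-1/2}$. The attainable order is shown to depend on the tails of the kernel applied to the response. Lower bounds are obtained for a uniform covariate and parallel branches with nondegenerate normal mixture errors, over a range of smoothing parameters that contains all those admitted by the existing theory. For the Gaussian kernel, the smallest error is asymptotic to an explicit constant times $(\log\log n/\log n)^2$, and no data-driven selector improves this order. No smooth, symmetric, unimodal kernel with a finite fourth moment reaches $n^{-1/2}$. The exact order is found for every Student kernel with $q>2$ degrees of freedom, and it is $n^{-1/2}$ precisely when $q<4$.

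## 1 Introduction

A real-valued measurement is often recorded together with an angle, such as a wind direction or a time of day. If the responses at a given angle fall into several groups, the local modes of the conditional density describe them better than the conditional mean. Estimating these modes by those of a kernel estimator goes back to Scott (1992). Einbeck and Tutz (2006) computed them by mean shift, and Chen et al. (2016) derived error rates in Hausdorff distance.

Alonso-Pena and Crujeiras (2020), hereafter APC, extended the method to circular variables. Their Proposition 1 concerns a circular predictor, smoothed with concentration $\kappa$, and a real response, smoothed with bandwidth $h$. It bounds the modal mean integrated squared error by a quantity of order

$$\kappa^{-2}+h^4+\frac{\kappa^{1/2}}{nh^3},\tag{1.1}$$

whose minimum is of order $n^{-1/2}$. The response need not be bounded, and the Gaussian kernel is allowed. In particular, the assumptions cover nondegenerate mixtures of normal regressions, the family on which APC base their bootstrap selector.

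The Hausdorff distance counts every estimated mode, however low, and kernel estimators are known to have false modes where data are sparse. Work on counting modes usually removes this difficulty through a bounded support or a fixed window (Mammen et al., 1992; Hall and York, 2001; Hall et al., 2004; Hall and Ooi, 2004). The closest earlier result is that of Geshkovski et al. (2024), who found the order of the expected number of modes of a Gaussian kernel estimator built from normal data with a polynomially small bandwidth. Grund and Hall (1995) showed that extreme observations govern the moments of the estimated global mode. The idea of using a heavy-tailed kernel as protection against such observations appears in Hall (1987), for Kullback–Leibler loss. These works do not determine the best Hausdorff error that the regression estimator can achieve.

This paper determines that error in model (N) below, which has a uniform predictor and parallel branches with nondegenerate normal mixture errors. The smoothing parameters range over a set that eventually contains every sequence allowed by APC, and the response kernel is smooth, symmetric and unimodal.

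| Response kernel | Smallest modal MISE in model (N) |
|---|---|
| Gaussian | $\sim 9B(\log\log n/\log n)^2$, with $B$ explicit |
| Finite moment of order $q\ge4$ | at least $c\{(\log n)^{(q+2)/2}/n\}^{4/(q+4)}$ |
| Student, $q\ge4$ degrees of freedom | $\asymp\{(\log n)^{(q+3)/2}/n\}^{4/(q+4)}$ |
| Student, $2<q<4$ degrees of freedom | $\asymp n^{-1/2}$ |

The first three orders are also lower bounds in probability for every data-driven choice of parameters in that set. Thus Proposition 1 of APC is false as stated, and tuning cannot restore its rate for the Gaussian kernel. A Student kernel with three degrees of freedom does restore it, for all smooth densities with nondegenerate critical points and regular, exponentially decreasing tails.

Section 2 describes the estimator. Section 3 contains the results and their proofs, and Section 4 discusses the choice of smoothing parameters and kernel.

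## 2 On the estimator and its error on the cylinder

Let $\{(\Theta_j,Y_j)\}_{j=1}^n$ be a random sample from a density $f$ on $\mathbb T\times\mathbb R$, where $\mathbb T=(-\pi,\pi]$ is the circle. Differences of angles are taken in $\mathbb T$, and subscripts $y$ and $\theta$ denote partial derivatives. The regression multifunction $M(\theta)$ is the set of local maximizers of $f(\theta,\cdot)$. The joint density is estimated by

$$\hat f(\theta,y)=\frac1n\sum_{j=1}^nK_\kappa(\theta-\Theta_j)L_h(y-Y_j),\qquad L_h(u)=\frac1hL\Big(\frac uh\Big),$$

where $K_\kappa$ is the von Mises kernel. We write $g=\kappa^{-1/2}$. For $g\le1$ and $|t|\le\pi$ we have $K_\kappa(t)=k_\kappa w_g(t)$, where $k_\kappa\asymp1/g$ and

$$e^{-t^2/(2g^2)}\le w_g(t):=e^{-(1-\cos t)/g^2}\le e^{-t^2/(5g^2)}.\tag{2.1}$$

The estimator $\hat M(\theta)$ is the set of local maximizers of $\hat f(\theta,\cdot)$ at which $\hat f>0$. Its errors are

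$$\Lambda(\theta)=\mathrm{Haus}\{\hat M(\theta),M(\theta)\},\qquad \mathrm{ISE}=\int_{\mathbb T}\Lambda^2(\theta)\,d\theta,\qquad \mathrm{MISE}=\mathbb E(\mathrm{ISE}),$$

where Haus is the Hausdorff distance.

APC also describe $\hat M$ by the conditions $\hat f_y=0$ and $\hat f_{yy}<0$. For Gaussian and Student kernels, fixed $(\theta,\kappa,h)$ and $n\ge3$, the two descriptions agree almost surely, so they give the same MISE. Indeed, $L''$ has only two zeros, so the gradient of $\hat f_y$ in $(Y_1,\dots,Y_n)$ is nonzero when the responses are distinct. Parametric transversality then makes all zeros of $\hat f_y(\theta,\cdot)$ simple for almost every sample.

The smoothing parameters range over

$$\mathcal H_n=\{(\kappa,h):\ n^{-1/5}\le g\le h_0,\ \ n^{-1/5}\le h\le h_0\},$$

where $h_0\le1$ is a sufficiently small constant depending on $f$ and $L$. Condition (A4) of APC requires $g,h\to0$, $nh^5g\to\infty$ and $nhg^5\to\infty$. Every sequence satisfying it therefore lies in $\mathcal H_n$ for large $n$.

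## 3 Theoretical results

We use the following assumptions, in which $\varphi$ is the standard normal density.

- **(L)** The kernel $L$ is a symmetric density, nonincreasing on $[0,\infty)$, with finite variance $s_L^2$ and a bounded continuous second derivative.

- **(T)** The density $f$ has bounded continuous partial derivatives up to order three, and $f_{yy}\ne0$ wherever $f_y=0$. There are $R_0,\lambda>0$ and $r\in[1,2]$ such that $f>0$ and $\operatorname{sign}(y)f_y\le-\lambda|y|^{r-1}f$ for $|y|\ge R_0$.

- **(N)** The predictor $\Theta$ is uniform and $Y=\mu(\Theta)+\varepsilon$, with $\mu\in C^3(\mathbb T)$ nonconstant. The error $\varepsilon$ is independent of $\Theta$, and its density is a finite mixture $p(x)=\sum_k\pi_k\varphi(x-\xi_k)$. Moreover, $p''\neq0$ wherever $p'=0$, and
$$\beta:=\max_{x\text{ a mode of }p}\Big|\frac{p'''(x)}{2p''(x)}\Big|>0.$$

Condition (L) is assumed throughout. It holds for the Gaussian kernel and for the Student kernels $L(u)\propto(1+u^2/q)^{-(q+1)/2}$ with $q>2$.

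Condition (N) implies (T) with $r=2$, as well as the density conditions (A1) and (M1) of APC. An example with two branches is $\mu(\theta)=\cos\theta$ and $p(x)=\{\varphi(x-2)+\varphi(x+2)\}/2$, as one checks from $(\log p)'(x)=2\tanh(2x)-x$. Under (N) we put

$$B=2\pi\beta^2,\qquad \gamma=\frac1{2\pi}\int_{\mathbb T}\mu'(\theta)^2d\theta>0.$$

We also write

$$\ell=\log n,\qquad \tau=\frac{\log\ell}{\ell},\qquad m=ng,\qquad \tilde f=\mathbb E\hat f.$$

For fixed $\theta$, let $\bar f(y)=\int K_\kappa(\theta-t)f(t,y)\,dt$, so that $\tilde f(\theta,\cdot)=L_h*\bar f$. Positive constants $c,C$ do not depend on $n,\theta,g,h$, and $n$ is always sufficiently large.

Two classical inequalities are needed.

- If martingale differences are bounded by $b$ and their conditional variances sum to at most $V$, each tail of their sum at distance $x$ has probability at most $\exp\{-x^2/(2V+2bx)\}$ (Freedman, 1975). For independent summands this is Bernstein's inequality.
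- If a sum of i.i.d. variables bounded by $b$ has variance $s^2$, its standardized distribution function is within $Cb/s$ of the standard normal one (Berry–Esseen).

### 3.1 The joint density estimator near the true modes

Fix $R$ so large that all critical points of all the functions $f(\theta,\cdot)$ lie in $[-R+1,R-1]$. Define

$$D_i=\sup_{\theta,\,|y|\le R}\big|\partial_y^i(\hat f-\tilde f)(\theta,y)\big|,\qquad i=1,2.$$

**Lemma 1.** *Under (T), there is an event $\mathcal E_n$ of probability $1-O(n^{-3})$ on which, for all $(\kappa,h)\in\mathcal H_n$,*

$$D_1\le C\{\ell/(mh^3)\}^{1/2}\le C\ell^{1/2}n^{-1/10}.$$

*For Gaussian and Student kernels, also $D_2\le C\{\ell/(mh^5)\}^{1/2}$ on $\mathcal E_n$.*

*Proof.* The summands of $\partial_y^i\hat f$ are bounded by $C/(mh^{i+1})$, and their variances sum to at most $C/(mh^{2i+1})$. Since $mh\ge n^{3/5}$, Bernstein's inequality gives the bounds on any grid of polynomial size.

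By (T), $\max_j|Y_j|\le n$ with probability $1-O(n^{-3})$. On this event $\partial_y^i\hat f$ and $\partial_y^i\tilde f$ are Lipschitz in $(\theta,y,g,h)$, for $|y|\le n$, with constant at most $n^C$. A sufficiently fine grid completes the proof. ∎

Taylor's formula gives $\tilde f_y-f_y=O(h^2+g^2)$ and $\tilde f_{yy}-f_{yy}=O(h+g)$ under (T). Under (N) it gives, uniformly as $g,h\to0$,

$$\tilde f_y=f_y+\tfrac12\big(s_L^2h^2f_{yyy}+g^2f_{\theta\theta y}\big)+o(h^2+g^2).\tag{3.1}$$

**Lemma 2.** *(a) Under (T), there is $\eta>0$ with the following property. If $g,h,D_1,D_2\le\eta$, then for every $\theta$ the points $\hat y$ of $\hat M(\theta)\cap[-R,R]$ can be paired one-to-one with the points $y$ of $M(\theta)$, so that $|\hat y-y|\le C|\hat f_y(\theta,y)|$.*

*(b) Under (N), for every $\epsilon\in(0,1)$ there is $\eta>0$ such that $g,h\le\eta$ and $D_1\le\eta(h^2+g^2)$ imply*

$$\mathrm{ISE}\ge(1-\epsilon)B(s_L^2h^2+\gamma g^2)^2.$$

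*Proof.* (a) By compactness and the implicit function theorem, the critical points of $f(\theta,\cdot)$ have disjoint neighbourhoods of a fixed radius $\delta_0<1$ on which $|f_{yy}|\ge c$. On the rest of $[-R,R]$ we have $|f_y|\ge c$. For small $\eta$, the function $\hat f_y$ has exactly one zero in each neighbourhood, of the same type, and none elsewhere in $[-R,R]$. The mean value theorem gives the bound.

(b) Let $x_*$ be a mode of $p$, and put $y_*=\mu(\theta)+x_*$ and $\beta_*=p'''(x_*)/\{2p''(x_*)\}$. Suppose that $\hat y$ is a zero of $\hat f_y(\theta,\cdot)$ within $\delta_0$ of $y_*$. Then $|f_y(\theta,\hat y)|\le C(h^2+g^2)$, so $|\hat y-y_*|\le C(h^2+g^2)$. Expanding (3.1) about $y_*$ yields

$$|\hat y-y_*-b(\theta)|\le\epsilon'(h^2+g^2),\qquad b(\theta)=-\beta_*\{s_L^2h^2+\mu'(\theta)^2g^2\}+\tfrac12\mu''(\theta)g^2,\tag{3.2}$$

where $\epsilon'\to0$ as $\eta\to0$. If there is no such zero, then $\Lambda(\theta)\ge\delta_0$. In both cases $\Lambda(\theta)\ge|b(\theta)|-\epsilon'(h^2+g^2)$.

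Choose $x_*$ with $|\beta_*|=\beta$. Periodicity gives $\int\mu''=0$, and hence

$$\Big|\int_{\mathbb T}b(\theta)\,d\theta\Big|=2\pi\beta(s_L^2h^2+\gamma g^2).\tag{3.3}$$

The result follows from $\mathrm{ISE}\ge(\int\Lambda)^2/(2\pi)$. ∎

We take $h_0$ no larger than the value of $\eta$ in (a) and, under (N), the value in (b) for $\epsilon=1/2$.

### 3.2 False modes in the tails

Since $\hat f(\theta,y)\to0$ as $y\to\infty$, any increase of $\hat f(\theta,\cdot)$ to the right of a point $z$ produces an element of $\hat M(\theta)$ beyond $z$. The next two lemmas identify when this happens for kernels with polynomial tail bounds.

**Lemma 3.** *Assume (N) and let $q\ge2$. Suppose either that $L(u)=O(|u|^{-q-1})$, in which case put $\omega=q+2$, or that $L'(u)=O(|u|^{-q-2})$, in which case put $\omega=q+3$. There is $c_0>0$ such that, with probability tending to one, $\Lambda(\theta)\ge c\sqrt\ell$ simultaneously for all $\theta$ and all $(\kappa,h)\in\mathcal H_n$ satisfying*

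$$g\le1/\ell,\qquad mh^{q+3}\le c_0\ell^{\omega/2}.\tag{3.4}$$

*Proof.* Fix $(\theta,g,h)$ satisfying (3.4). Until $c_0\in(0,1)$ is chosen, the constants do not depend on it. Since $m\ge n^{4/5}$, we have $h\le n^{-1/(2q+6)}$.

Put $\rho=c_0/(mh^3)$, let $z$ be the largest solution of $f(\theta,z)=\rho$, and let $I=[z,z+1/z]$. As $n^{1/5}\le mh^3\le n$, we have $\ell/3\le z^2\le3\ell$. Condition (3.4) therefore gives

$$h^q\le Cz^\omega\rho.\tag{3.5}$$

Both first derivatives of $\log f(t,x)$ are $O(1+|x|)$, and $gz\to0$. For $|x-z|\le2/z$ it follows that $f(t,x)\asymp\rho$ when $|t-\theta|\le g$, and, by (2.1), that $\bar f(x)\asymp\rho$ and $|\bar f'(x)|\le Cz\rho$. Also, $\bar f+|\bar f'|\le n^{-c}$ on $[z/2,\infty)$.

*The mean.* For $y\in I$, split $\tilde f_y=\int L_h(y-x)\bar f'(x)\,dx$ into three parts.

- The region $|x-y|\le1/z$ contributes $O(z\rho)$.
- The rest of $[z/2,\infty)$ contributes $O\{n^{-c}(hz)^q\}$.
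- The region $x<z/2$ contributes at most $L_h(z/2)\int|\bar f'|=O(h^qz^{-q-1})$ in modulus.

Under the assumption on $L'$, integration by parts improves the last bound, since that part equals

$$L_h(y-z/2)\bar f(z/2)+\int_{-\infty}^{z/2}L_h'(y-x)\bar f(x)\,dx=O(h^qz^{-q-2}).$$

In both cases, (3.5) gives $|\tilde f_y|\le C(z\rho+h^qz^{1-\omega})\le Cz\rho$.

*The fluctuation.* Restricting the second moment to $|\Theta_1-\theta|\le g$ and $|Y_1-y|\le1/z$ gives

$$\operatorname{Var}\hat f_y\ge \frac{c\rho}{mh^3}-\frac{Cz^2\rho^2}{n}.$$

The second term is negligible, so the standard deviation is at least $s_0:=c\rho/\sqrt{c_0}$. The summands are bounded by $C/(mh^2)$. With $Q$ denoting the normal upper tail, the Berry–Esseen inequality yields

$$\mathbb P\{\hat f_y(\theta,y)>s_0\}\ge Q(1+C\sqrt{c_0}\,z)-Ch/\sqrt{c_0}.$$

Since $z^2\le C\log(1/h)$, we can fix $c_0$ so small that the right side is at least $h^{1/4}$. Consequently

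$$W=\int_I\{\hat f_y(\theta,y)\}_+\,dy\qquad\text{satisfies}\qquad\mathbb EW\ge s_0h^{1/4}/z.$$

*Concentration.* We use the martingale method that Devroye (1991) applied to $L_1$ errors. Let

$$\psi_j=\frac1nK_\kappa(\theta-\Theta_j)\int_I|L_h'(y-Y_j)|\,dy\le\frac C{mh}\le Cs_0h^2.$$

Removing the $j$th summand of $\hat f$ changes $W$ by at most $\psi_j$. The $j$th Doob martingale difference of $W$ is therefore at most $\psi_j+\mathbb E\psi_j$ in modulus, and its conditional variance is at most $4\mathbb E\psi_1^2$.

The monotonicity of $L$ gives

$$n\mathbb E\psi_1\le\frac C{zh}\Big\{\rho+L\Big(\frac1{zh}\Big)\Big\}\le\frac{C\rho}{zh},$$

because $(zh)^{q+1}=o(\rho)$ by (3.5). Hence $n\mathbb E\psi_1^2\le Cs_0^2h/z$. Freedman's inequality now gives

$$\mathbb P\{W\le s_0h^{1/4}/(2z)\}\le\exp(-ch^{-1/2}/z)\le\exp(-n^c).$$

Outside this event, $\hat f_y(\theta,y)\ge n^{-2}$ for some $y\in I$.

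Apply this to a polynomially fine net of the set of triples $(\theta,g,h)$ in the statement. By the Lipschitz bound in the proof of Lemma 1, with probability tending to one every such triple has a point $y\ge\sqrt{\ell/3}$ at which $\hat f_y>0$. Since $M(\theta)\subset[-R,R]$, the lemma follows. ∎

**Lemma 4.** *Assume (T), and let $L$ be the Student kernel with $q>2$. There are $R$ and $C_0\geq1$ such that, for each $(\kappa,h)\in\mathcal H_n$ with*

$$mh^{q+3}\ge C_0\ell^{(q+3)/r},\tag{3.6}$$

*the probability that $\hat f_y$ vanishes somewhere on $\mathbb T\times\{|y|\ge R\}$ is at most $Cn^{-3}$.*

*Proof.* We treat the right tail, the left being identical. Condition (T) gives $f\le Ce^{-c|y|^r}$. For a suitable $C_1$, all responses are therefore below $z=C_1\ell^{1/r}$ with probability $1-O(n^{-3})$, and then $\hat f_y<0$ on $[z,\infty)$.

Let $R\ge2R_0+2$. For $R\le y\le z$, put

$$U=h^qy^{-q-2},\qquad V=\int_{y/2}^\infty L_h(y-x)\bar f(x)\,dx,\qquad S=U+y^{r-1}V.$$

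Integration by parts gives

$$-\tilde f_y=\int_{-\infty}^{y/2}|L_h'(y-x)|\bar f(x)\,dx-L_h(y/2)\bar f(y/2)+\int_{y/2}^\infty L_h(y-x)|\bar f'(x)|\,dx.$$

We have $|L_h'(u)|\asymp h^qu^{-q-2}$ for $u\ge h$, and $\bar f\ge c$ on $[R_0,R_0+1]$. The first term is thus at least $cU$. The second has modulus at most $CUye^{-cy^r}$, so it is absorbed by the first when $R$ is large. By (T), the third is at least $cy^{r-1}V$. Hence $\tilde f_y\le-c_1S$ for some $c_1>0$.

Using $(L_h')^2\le Ch^{-3}L_h$ for $x\ge y/2$, we obtain

$$\operatorname{Var}\hat f_y\le\frac{CV}{mh^3}+\frac{CU^2}m\le\frac{CS}{mh^3y^{r-1}}.$$

The summands are bounded by $C/(mh^2)$. Since $S\ge U$, Bernstein's inequality gives

$$\mathbb P(\hat f_y>-c_1U/2)\le\exp\big[-c\min\{mh^{q+3}z^{r-q-3},\ mh^{q+2}z^{-q-2}\}\big].$$

By (3.6), the first entry of the minimum is at least $cC_0\ell$. If $hz^{r-1}\le1$, the second entry is at least the first. Otherwise $h\ge1/z$, and the second entry is at least $n^{4/5}z^{-2q-4}$.

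Finally, $U\ge n^{-C}$, so it suffices to apply the bound on a grid of polynomial size in $(\theta,y)$. A large $C_0$ completes the proof. ∎

For the Gaussian kernel the transition occurs at a much larger bandwidth, and it is caused by single observations. In the next two proofs we shift $\mu$ so that $\max_k\xi_k=0$. Then $p\asymp\varphi$ on $[0,\infty)$, and

$$p(z+u)\le\varphi(z)e^{-zu}\qquad(z\ge0,\ u\in\mathbb R).\tag{3.7}$$

We also use the unnormalized estimator

$$F(\theta,y)=\sum_jw_g(\theta-\Theta_j)\,e^{-(y-Y_j)^2/(2h^2)},$$

each term of which is nondecreasing in $g$ and in $h$.

**Lemma 5.** *Assume (N) and $L=\varphi$. For $a>0$, let $\mathcal S_n(a)$ consist of the pairs in $\mathcal H_n$ with $h^2\le a\tau$ and $\gamma g^2\le4\tau$.*

*(a) If $a<3$, then $\tau^{-2}\inf_{\mathcal S_n(a)}\mathrm{MISE}\to\infty$.*

*(b) If $a<1/2$, then $\inf_{\mathcal S_n(a)}\mathrm{ISE}\ge c/\ell$ with probability tending to one.*

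*Proof.* Put $H=\sqrt{a\tau}$ and $G_k=2^{-k}\sqrt{4\tau/\gamma}$, for the $O(\ell)$ integers $k\ge0$ with $G_k\ge n^{-1/5}$. Fix $G=G_k$. We treat all $h\le H$ and $g\in[G/2,G]$ together.

Fix $\delta>0$. Let $J$ be an arc around a maximum of $\mu$ on which $|\mu'|\le\zeta$, where $\zeta>0$ will be chosen small. For $\alpha\in[\ell^{-3},1]$, define $z$ by

$$nG\,\mathbb P(\varepsilon>z)=\alpha.$$

Then $\ell\le z^2\le(2+o(1))\ell$ and $nG\varphi(z)\le C\alpha z$. Set

$$d=3H+\|\mu'\|_\infty G,\qquad y_\theta=\mu(\theta)+z-d.$$

Call observation $i$ *extreme at $\theta$* if $|\Theta_i-\theta|\le G$ and $\varepsilon_i>z$. In that case $Y_i\ge y_\theta+3H$ and $w_g(\theta-\Theta_i)\ge e^{-2}$. Therefore

$$F(\theta,Y_i)-F(\theta,y_\theta)\ge e^{-2}(1-e^{-9/2})-Z_i(\theta)>\tfrac18-Z_i(\theta),$$

where

$$Z_i(\theta)=\sum_{j\ne i}w_G(\theta-\Theta_j)\,e^{-(y_\theta-Y_j)^2/(2H^2)}.$$

If also $Z_i(\theta)\le1/8$, there is an estimated mode beyond $y_\theta$, and so $\Lambda^2(\theta)\ge c\ell$.

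For $\theta\in J$ we have $\mu(\theta+t)-\mu(\theta)\le\zeta|t|+Ct^2$. By (2.1), (3.7) and $zG^2\to0$,

$$\begin{aligned}\mathbb EZ_i(\theta)&\le CnH\varphi(z)\,e^{zd+z^2H^2/2}\int_{-\pi}^{\pi} e^{-t^2/(5G^2)+z\zeta|t|+Czt^2}dt\\&\le C\alpha zH\exp\{zd+z^2H^2/2+2\zeta^2z^2G^2\}.\end{aligned}$$

Here $zH$ and $zd$ are $O(\sqrt{\log\ell})$, while $z^2H^2/2\le(a+o(1))\log\ell$ and $z^2G^2=O(\log\ell)$. For small $\zeta$ we conclude that $\mathbb EZ_i(\theta)\le\alpha\ell^{a+\delta}$.

Let $A$ be the set of $\theta\in J$ at which some observation is extreme. Let $A'\subset A$ be the set where some extreme observation has $Z_i(\theta)>1/8$. A given observation $i$ is extreme at $\theta$ with probability $\alpha/(\pi n)$, independently of $Z_i(\theta)$. Hence, for $\theta\in J$,

$$\alpha/4\le\mathbb P(\theta\in A)\le\alpha,\qquad\mathbb P(\theta\in A')\le3\alpha^2\ell^{a+\delta}.\tag{3.8}$$

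Moreover, $\mathrm{ISE}\ge c\ell\,|A\setminus A'|$ for all the parameters under consideration, where $|\cdot|$ is Lebesgue measure.

(a) Choose $\delta$ with $a+2\delta<3$, and take $\alpha=\ell^{-a-2\delta}$. Then (3.8) gives $\mathrm{MISE}\ge c\ell^{1-a-2\delta}$, which is of larger order than $\tau^2$.

(b) If $|\theta-\theta'|>2G$, no observation is extreme at both points, so the events $\{\theta\in A\}$ and $\{\theta'\in A\}$ are negatively correlated. Thus $\operatorname{Var}|A|\le CG\alpha$. By the inequalities of Chebyshev and Markov,

$$\mathbb P\big(|A\setminus A'|<\alpha|J|/16\big)\le C\big(G/\alpha+\alpha\ell^{a+\delta}\big).$$

Choose $\delta$ with $a+\delta<(1-\delta)/2$, and take $\alpha=\max(G^{1-\delta},\ell^{-2})$. Summed over $k$, these probabilities are at most

$$C\big\{\tau^{\delta/2}+(\tau^{(1-\delta)/2}+\ell^{-1})\ell^{a+\delta}\big\}\to0.$$

Outside the union of the exceptional events, $\mathrm{ISE}\ge c/\ell$ throughout $\mathcal S_n(a)$. ∎

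**Lemma 6.** *Assume (N) and $L=\varphi$. Let $h^2=a\tau$ with $a>0$ fixed, and let $g=\ell^{-4}$. For a sufficiently large $R$, uniformly in $\theta$,*

$$\mathbb P\{\hat f_y(\theta,y)=0\text{ for some }|y|\ge R\}\le\ell^{-a+o(1)}.$$

*Proof.* By reflection it suffices to treat the right tail. Translate the response so that $\mu(\theta)=0$, which changes $R$ by a bounded amount. Fix $\delta\in(0,1)$. Let $\tilde\varphi$ be the $N(0,1+h^2)$ density, and define $z>0$ by $mh\tilde\varphi(z)=\ell^\delta$. Then $z^2\sim2\ell$ and $\varphi(z)/\tilde\varphi(z)=\ell^{-a+o(1)}$, so

$$m\varphi(z)/z=\ell^{\delta-a+o(1)}.\tag{3.9}$$

*The interval $[R,z]$.* The function $2\pi\tilde f(\theta,\cdot)$ is a mixture of normal densities with variance $1+h^2$ and bounded means. For large $R$ it follows that, on $[R,z]$,

$$\tilde f_y+2\tilde f\le-y\tilde f/4,\qquad \tilde f\ge c\tilde\varphi.$$

The second inequality uses $gz\to0$. The variable $\hat f_y+2\hat f$ has variance at most $C\tilde f/(mh^3)$, and its summands are bounded by $C/(mh^2)$. Hence

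$$\mathbb P(\hat f_y+2\hat f\ge0)\le\exp\{-c\,mh\tilde\varphi(y)\min(y^2h^2,yh)\}\le\exp(-c\ell^\delta).$$

For the last step, note that $yh\ge1$ when $y\ge z/2$, and that $m\tilde\varphi(y)\ge n^{1/2}$ when $y<z/2$.

Apply this bound at the $O(\ell^2)$ points $z,z-h^2,z-2h^2,\dots$ of $[R,z]$. Except with probability smaller than every power of $1/\ell$, we have $(\log\hat f)_y<-2$ at all of them. Since $e^{y^2/(2h^2)}\hat f$ is log-convex in $y$, we also have $(\log\hat f)_{yy}\ge-h^{-2}$. It follows that $\hat f_y<0$ on all of $[R,z]$.

*The half-line $[z,\infty)$.* Put $v=(a+2)(\log\ell)/z$ and $t_j=|\Theta_j-\theta|$. Let $|u|\le v$ and $0<t\le g\ell^2$. By (3.9), the expected number of observations with $t_j\le t$ and $Y_j>z+u$ is

$$(t/g)\,\ell^{\delta-a+o(1)}e^{-zu}.$$

The same formula holds if $Y_j$ is restricted to $[z+u,z+u+1/z]$. Consequently, except with probability $\ell^{2\delta-a+o(1)}$, all of the following hold.

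1. No observation with $t_j\le g\ell^\delta$ has $Y_j>z$.
2. At most $\ell^2$ observations with $t_j\le g\ell^2$ have $Y_j>z$, and none of them has $Y_j>z+v$.
3. Some observation $i$ with $t_i\le g$ has $Y_i\in[z-v,z-v/2]$.
4. All responses are below $4\sqrt\ell$.

Statements 1, 2 and 4 follow from Markov's inequality. Statement 3 holds because the corresponding binomial count has mean at least $\ell^2$.

Now consider

$$h^2F_y(\theta,y)=\sum_jw_g(t_j)(Y_j-y)\,e^{-(y-Y_j)^2/(2h^2)}.$$

A term is positive only if $Y_j>y$, and it is then at most $w_g(t_j)$.

- For $z\le y\le z+v$, the positive terms sum to at most $\ell^2e^{-\ell^{2\delta}/5}+ne^{-\ell^4/5}$. Term $i$ is negative, with modulus at least $cve^{-2v^2/h^2}\ge\ell^{-C}$.
- For $z+v<y\le4\sqrt\ell$, the positive terms sum to at most $ne^{-\ell^4/5}$. Term $i$ is negative, with modulus at least $e^{-\ell^2}$.
- For larger $y$, every term is negative.

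Thus $\hat f_y<0$ on $[z,\infty)$. Since $\delta$ is arbitrary, the lemma follows. ∎

### 3.3 Error rates of the multimodal regression estimator

Lemma 2 shows that large bandwidths displace the true branches, while Lemmas 3 and 5 show that small ones add false branches. Combining the two effects gives the rates.

**Proposition 1.** *Assume (N), and let $L$ be the Gaussian kernel.*

*(a) The smallest mean error satisfies*

$$\inf_{\mathcal H_n}\mathrm{MISE}=(9+o(1))\,B\Big(\frac{\log\log n}{\log n}\Big)^2.$$

*Every sequence in $\mathcal H_n$ that attains this value asymptotically has $h^2\sim3\log\log n/\log n$ and $\kappa^{-1}=o(h^2)$.*

*(b) For every $\epsilon>0$, with probability tending to one,*

$$\inf_{\mathcal H_n}\mathrm{ISE}\ge\Big(\frac14-\epsilon\Big)B\Big(\frac{\log\log n}{\log n}\Big)^2.$$

*Proof.* On $\mathcal E_n$ we have $D_1=o(\tau)$ uniformly over $\mathcal H_n$. For every fixed $a>0$, Lemma 2(b) therefore gives

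$$\mathrm{ISE}\ge(1-o(1))a^2B\tau^2\quad\text{on }\mathcal E_n,\text{ whenever }h^2+\gamma g^2\ge a\tau.\tag{3.10}$$

Pairs with $\max(g,h)$ bounded away from zero are covered by the case $\epsilon=1/2$ of that lemma.

If $a<3$, all the remaining pairs belong to $\mathcal S_n(a)$. Lemma 5(a), with $a\uparrow3$, gives the lower bound in (a). Lemma 5(b), with $a\uparrow1/2$, gives (b).

For the upper bound, take $a>3$, $h^2=a\tau$ and $g=\ell^{-4}$. On $\mathcal E_n$, and outside the event in Lemma 6, Lemma 2(a) and (3.2) give $\Lambda(\theta)\le(\beta+o(1))h^2$. On every sample, the estimated modes lie within the range of the responses, so

$$\Lambda(\theta)\le R+\max_j|Y_j|.\tag{3.11}$$

Samples with $\max_j|Y_j|>4\sqrt\ell$ thus contribute $O(1/n)$ to $\mathbb E\Lambda^2(\theta)$, and on all other samples $\Lambda^2(\theta)\le C\ell$. Hence

$$\mathrm{MISE}\le(1+o(1))a^2B\tau^2+\ell^{1-a+o(1)}=(1+o(1))a^2B\tau^2.$$

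Letting $a\downarrow3$ gives the constant in (a).

Finally, an asymptotically optimal sequence has $h^2+\gamma g^2\le(3+o(1))\tau$ by (3.10). Lemma 5(a) then forces $h^2\ge(3-o(1))\tau$, which proves the last assertion of (a). ∎

**Proposition 2.** *Assume (N). Let $L$ satisfy (L) and have a finite absolute moment of order $q\ge4$. Then, with probability tending to one,*

$$\inf_{\mathcal H_n}\mathrm{ISE}\ge c\,\Big\{\frac{(\log n)^{\omega/2}}n\Big\}^{4/(q+4)},\qquad\omega=q+2.$$

*If the moment condition is replaced by $L'(u)=O(|u|^{-q-2})$, the bound holds with $\omega=q+3$. In both cases the same lower order holds for $\inf_{\mathcal H_n}\mathrm{MISE}$.*

*Proof.* By monotonicity, the moment condition implies $L(u)=O(|u|^{-q-1})$. We work on the intersection of $\mathcal E_n$ with the event of Lemma 3. Every pair in $\mathcal H_n$ falls into one of three cases.

- If $g>1/\ell$, then $D_1=o(g^2)$, and Lemma 2(b) gives $\mathrm{ISE}\ge c\ell^{-4}$.
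- If (3.4) holds, then $\mathrm{ISE}\ge c\ell$.
- If $mh^{q+3}>c_0\ell^{\omega/2}$, then $D_1^2\le Ch^q\ell^{1-\omega/2}=o(h^4)$, since $q\ge4$. Lemma 2(b) gives $\mathrm{ISE}\ge c\max(g,h)^4$, and in this case $n\max(g,h)^{q+4}\ge c_0\ell^{\omega/2}$.

Each case yields the stated bound. Taking expectations gives the bound for the MISE. ∎

In particular, a finite fourth moment forces an error of order at least $n^{-1/2}(\log n)^{3/2}$. A kernel satisfying (L) with all moments finite, such as one of compact support, attains no polynomial rate in model (N).

**Proposition 3.** *Let $L$ be the Student kernel with $q>2$ degrees of freedom.*

*(a) Assume (T). Uniformly over the pairs in $\mathcal H_n$ that satisfy (3.6),*

$$\mathrm{MISE}\le C\Big(\kappa^{-2}+h^4+\frac{\kappa^{1/2}}{nh^3}\Big).$$

*For each such pair, with probability $1-O(n^{-3})$, the sets $\hat M(\theta)$ and $M(\theta)$ have the same number of points for every $\theta$. If $q<4$, the choice $\kappa=n^{1/4}$, $h=n^{-1/8}$ gives $\mathrm{MISE}=O(n^{-1/2})$.*

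*(b) Assume (N). Then*

$$\inf_{\mathcal H_n}\mathrm{MISE}\asymp\begin{cases}n^{-1/2},&2<q<4,\\[2pt]\{(\log n)^{(q+3)/2}/n\}^{4/(q+4)},&q\ge4.\end{cases}$$

*Proof.* (a) Condition (3.6) implies $mh^5\ge\ell^{5/2}$, so $D_1$ and $D_2$ tend to zero uniformly on $\mathcal E_n$. Lemmas 2(a) and 4 then pair all of $\hat M(\theta)$ with $M(\theta)$, except with probability $O(n^{-3})$. When they do,

$$\Lambda^2(\theta)\le C\sum_{y\in M(\theta)}\hat f_y(\theta,y)^2.$$

The number of terms is bounded, and each has expectation at most $C\{(h^2+g^2)^2+1/(mh^3)\}$.

Inequality (3.11) also holds for this kernel, and $\mathbb E\max_jY_j^4\le Cn$. By the Cauchy–Schwarz inequality, the exceptional event contributes $O(1/n)$. Finally, $g=h=n^{-1/8}$ gives $mh^{q+3}=n^{(4-q)/8}$, which satisfies (3.6) when $q<4$.

(b) For $q\ge4$, the lower bound is Proposition 2 with $\omega=q+3$. The upper bound follows from (a) with $g=h=(C_0\ell^{(q+3)/2}/n)^{1/(q+4)}$, because then $1/(mh^3)\le h^4$.

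For $q<4$, only the lower bound remains. If $g>1/\ell$, we have $\mathrm{MISE}\ge c\ell^{-4}$ as before. If $g\le1/\ell$ and $mh^5<\ell$, then (3.4) holds and $\mathrm{MISE}\ge c\ell$.

If $mh^5\ge\ell$, then on $\mathcal E_n$ both $\hat f_y$ and $\hat f_{yy}$ are bounded for $|y|\le R$. With $y_*$ as in the proof of Lemma 2(b), the mean value theorem gives $\Lambda(\theta)\ge c|\hat f_y(\theta,y_*)|$. The variance of $\hat f_y(\theta,y_*)$ is at least $c/(mh^3)$. By (3.1) and (3.3), its integrated squared mean is at least $c(h^2+g^2)^2$. Since $|\hat f_y|\le Cn^{3/5}$ on every sample, the complement of $\mathcal E_n$ changes its second moment by $o(1/n)$. Therefore

$$\mathrm{MISE}\ge c\{h^4+g^4+1/(ngh^3)\}\ge cn^{-1/2}.\qquad∎$$

## 4 Selection of the smoothing parameters and the kernel

### 4.1 Data-driven selectors

APC adapt two selectors of Zhou and Huang (2019), modal cross-validation and a parametric bootstrap. Propositions 1(b) and 2 hold simultaneously over $\mathcal H_n$. They therefore apply to both procedures when these search within that set, and even to an oracle that knows $M$. We have not shown that the constant $1/4$ in Proposition 1(b) is attained, although part (a) shows that the order is exact.

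Minimizing (1.1) suggests $\kappa\asymp n^{1/4}$ and $h\asymp n^{-1/8}$. With the Gaussian kernel in model (N), this choice is inconsistent. Lemma 3 with $q=5$ shows that $\inf_\theta\Lambda(\theta)\ge c\sqrt{\log n}$ with probability tending to one, so the pointwise assertion in Proposition 1 of APC fails as well.

The optimal Gaussian bandwidth is instead $h\sim(3\log\log n/\log n)^{1/2}$, in units of the standard deviation of the mixture components. To first order it does not depend on the branches or on their weights. The factor 3 arises because a false mode occurs at a given angle with probability about $\ell^{-a}$ when $h^2=a\tau$. Such a mode costs a squared error of order $\ell$, and the product must not exceed the squared bias $\ell^{-2+o(1)}$.

### 4.2 The response kernel

The threshold at four moments can be read from Lemmas 3 and 4. Up to logarithmic factors, the bulk of the sample suppresses distant false modes when $mh^{q+3}$ is large. Squared bias and variance balance when $mh^7\asymp1$. The two requirements are compatible for $q<4$, while a bias of order $h^2$ calls for $q>2$.

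The Student kernel with three degrees of freedom meets both. In Algorithm 1 of APC it only replaces the Gaussian weight function by $G(u)=(3+u^2)^{-3}$. Its profile is convex and decreasing, which is the usual condition for mean shift to be an ascent method (Comaniciu and Meer, 2002).

The lower bounds concern the full set of modes of $\hat f$, which is the estimator analysed by APC. Procedures that discard low modes, or that search only a fixed window of responses, are different estimators and are not covered. Nor do the results bear on the two scenarios of APC with a circular response.
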